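# The empirical discrete copula process on countable supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends the limit theory of the empirical discrete copula from finite to countable supports, in any dimension. On infinite sets, uniform margins are replaced by fixed reference margins. The support need not be known, and is only required to be such that a copula exists. A non-asymptotic expansion of the copula map yields a finite-sample risk bound and, under one summability condition on the rare cells, a Gaussian limit in $\ell^1$ and the validity of the bootstrap. The tail exponent required by this condition cannot be improved by any estimator, for Poisson-type reference margins in every dimension and for geometric or polynomial ones in dimension two. For distributions comparable to the product of their margins, an explicit necessary and sufficient condition for asymptotic normality is obtained.

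## 1 Introduction

Many discrete variables met in practice are counts, which have no natural upper bound. Their dependence is difficult to describe by Sklar's representation, whose copula is then neither unique nor free of the margins. A limit theory is available for the multilinear copula of count data (Genest et al., 2014), but that copula still depends on the margins.

Geenens (2020) proposed instead to represent the dependence in a probability table by rescaling it to uniform margins. Inference was developed by Kojadinovic and Martini (2024) for positive bivariate tables, and by Geenens, Kojadinovic and Martini (2025), hereafter GKM, in any dimension. Theorem 4.1 of GKM gives consistency and asymptotic normality under three restrictions: the support is finite, it is known, and it is exactly the support of some table with uniform margins. They leave infinite supports as an open problem.

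The closest results elsewhere concern matrix scaling and entropic optimal transport. Hundrieser et al. (2024) obtain Gaussian limits for entropic plans on countable spaces. There, two margins are estimated, while the cost is known and satisfies bounds that ensure a spectral gap. For a copula, the margins are fixed and the analogue of the cost must be estimated. Landa (2022) and Duan et al. (2026) prove concentration for large rescaled random matrices under boundedness assumptions, and the latter give a central limit theorem for the scaling factors of an average of finite matrices. These results do not cover an infinite table, of which all but finitely many slices are empty in any sample.

Our main result, Theorem 4.1, removes the three restrictions and contains the theorem of GKM as a special case. It assumes no bound on odds ratios and no spectral gap, and its estimator has no smoothing or truncation parameter. Theorems 4.2 and 4.3 show in what sense its summability condition is necessary.

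Section 2 recalls the finite theory. Section 3 constructs copula arrays on countable supports and gives the expansion on which the paper rests. Section 4 contains the limit theorems. Section 5 treats count models, Yule's coefficient and the bootstrap, and Section 6 concludes. Proofs are in Appendix A.

## 2 Discrete copulas on finite supports

Let $d\ge2$, $2\le r_\ell\le\infty$ and $\mathcal R=[r_1]\times\dots\times[r_d]$, where $[r]=\{1,\dots,r\}$ and $[\infty]=\mathbb N$. An *array* is a real function of the cells $\boldsymbol i\in\mathcal R$, and operations on arrays are entrywise. We write $\|a\|$ for the $\ell^1$-norm, $a(E)$ for the sum of $a$ over $E$, and $a^{(\ell)}$ for its $\ell$th margin. Set
$$\|a\|_{\rm m}=\sum_{\ell=1}^d\|a^{(\ell)}\|\le d\|a\|.$$
Fix positive probability vectors $u^{(\ell)}$ on $[r_\ell]$, called the *reference margins*, and let $\Gamma$ be the set of probability arrays with these margins. The support of a probability array $p$ is $\mathcal S_p$. Its $\mathcal I$-projection on a set is the minimiser there of $\mathcal I(\nu\|p)=\sum\nu\log(\nu/p)$, provided the minimum is finite.

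In GKM all $r_\ell$ are finite, the $u^{(\ell)}$ are uniform, and some element of $\Gamma$ has support exactly $\mathcal S_p$. The copula array $\gamma$ is the $\mathcal I$-projection of $p$ on $\Gamma$. It is estimated by projecting $\hat p_n$, a mixture of the observed frequencies and the uniform law on $\mathcal S_p$. View arrays as vectors indexed by $\mathcal S_p$, let the columns of $A$ be a basis of those with null margins, and put
$$J=A\{A^\top\operatorname{diag}^{-1}(\gamma)A\}^{-1}A^\top. \tag{2.1}$$
Their theorem states that the estimator inherits consistency from $\hat p_n$, and that a weak limit $Z$ for $s_n(\hat p_n-p)$ yields the weak limit $J(Z/p)$ for the estimator. Under random sampling the limiting covariance is $J\operatorname{diag}^{-1}(p)J$.

We shall use two results of Csiszár (1975, Theorems 2.1, 2.2 and 3.2).

* **(C1)** If a convex, $\ell^1$-closed set of probability arrays contains some $\nu$ with $\mathcal I(\nu\|g)<\infty$, then $g$ has a unique $\mathcal I$-projection $g^*$ on it, and $\mathcal I(\nu\|g^*)+\mathcal I(g^*\|g)\le\mathcal I(\nu\|g)$.
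* **(C2)** On a finite table, let $\mathcal S_\nu\subseteq\mathcal S_g$. Iterative proportional fitting (IPF) of $g$ to the margins of $\nu$ converges to the $\mathcal I$-projection of $g$ on the probability arrays with those margins.

## 3 Discrete copulas on countable supports

### 3.1 Rescalings and copula arrays

An array $b$ is *additive* if $b_{\boldsymbol i}=\sum_\ell b_\ell(i_\ell)$. For $q\ge0$, let $\mathcal E(q)$ be the closure of $\{qe^b:b\text{ additive}\}$ under entrywise convergence. Its elements are the *rescalings* of $q$. Directly from the definition,
$$\nu\in\mathcal E(q)\ \Longrightarrow\ \mathcal E(\nu)\subseteq\mathcal E(q)\quad\text{and}\quad h\nu\in\mathcal E(hq)\text{ for every array }h\ge0. \tag{3.1}$$
The set $\mathcal E(q)$ is stable under multiplication by $\prod_\ell\beta_\ell(i_\ell)$ with $\beta_\ell\ge0$, hence under restriction to product sets. In particular, the projection in (C2) is a rescaling of $g$.

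**Definition 3.1.** A *copula array* of a probability array $p$ is an element of $\Gamma\cap\mathcal E(p)$.

This notion is margin-free, as it is unchanged when $p$ is replaced by $pe^b$. The use of closures follows Csiszár and Matúš (2003). Describing the solution by its product structure, without requiring a finite divergence, is in the spirit of Ghosal et al. (2022).

*Remark 3.1.* Non-uniform reference margins are suggested in GKM (Appendix B) for finite supports incompatible with uniformity. For infinite supports, Geenens (2020) considered instead the limit of the uniform-margin copulas of truncated tables. That limit is unstable. A law on the diagonal of $\mathbb N^2$ gives the comonotone copula. Replacing its restriction to $\{K+1,K+2,\dots\}^2$ by a positive product array of the same mass gives the independence copula, although the change in total variation vanishes as $K\to\infty$. We therefore keep the reference margins fixed. □

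### 3.2 Existence and uniqueness

Let $B_K=\{\boldsymbol i\in\mathcal R:\max_\ell i_\ell\le K\}$ and
$$\tau_K=\sum_\ell\sum_{i>K}u_i^{(\ell)},\qquad \Delta(\nu)=\sum_\ell\|\nu^{(\ell)}-u^{(\ell)}\|.$$
Every summable $\nu\ge0$ satisfies $\nu(B_K^c)\le\tau_K+\Delta(\nu)$. Define the modulus
$$\omega(s)=\inf_{K\ge1}(\kappa_Ks+\lambda_K\tau_K),\qquad(\kappa_K,\lambda_K)=\begin{cases}(K,1),&d=2,\\(d^{dK},d^{dK}),&d\ge3.\end{cases}$$
It depends only on the reference margins. It is concave, non-decreasing and continuous at $0$, with $\omega(s)\ge s$ and $\omega(cs)\le c\,\omega(s)$ for $c\ge1$. When $d=2$, $\omega(0)=0$ always. Optimising over $K$ gives the following orders as $s\to0$.

| Dimension | Reference margins | $\omega(s)$ |
|---|---|---|
| any | finitely supported | $O(s)$ |
| any | $(u_i^{(\ell)})^{1/i}\to0$, e.g. Poisson | $s^{1-o(1)}$ |
| 2 | geometric | $O(s\log(1/s))$ |
| 2 | $u_i^{(\ell)}=O(i^{-\alpha})$, $\alpha>1$ | $O(s^{1-1/\alpha})$ |

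Call a summable array $\phi$ *aligned* if, for every finite subset $F$ of its support, some additive $b$ satisfies $b\phi>0$ on $F$. Strict signs on a finite set persist under approximation, so two kinds of summable arrays are aligned:

* differences of two rescalings of the same array;
* arrays $\gamma b$, where $\gamma\ge0$ and $b$ is, on the support of $\gamma$, an entrywise limit of additive arrays.

**Lemma 3.1.** *If $\phi$ is aligned, then for every $K\ge1$,*
$$\|\phi\|\le\kappa_K\|\phi\|_{\rm m}+\lambda_K\|\phi\mathbf 1_{B_K^c}\|. \tag{3.2}$$
*Hence, if $\|\phi\|_{\rm m}\le cs$ and $\|\phi\mathbf 1_{B_K^c}\|\le c(s+\tau_K)$ for all $K$, then $\|\phi\|\le2c\,\omega(s)$.*

*Proof.* See Appendix A. □

The proof uses the classical cut bound for acyclic flows and, for $d\ge3$, the reduction to basic solutions known from weighted least squares (Stewart, 1989; Ben-Tal and Teboulle, 1990). On the stability of finite scaling problems, see also Straszak and Vishnoi (2019) and Malavolta et al. (2026).

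**Proposition 3.1.** *Let $p$ be a probability array.*

*(i) If $p$ has an $\mathcal I$-projection on $\Gamma$, that projection is a copula array of $p$.*

*(ii) $p$ has a copula array if and only if some element of $\Gamma$ is supported within $\mathcal S_p$.*

*(iii) If $\omega(0)=0$, then $p$ has at most one copula array.*

*Proof.* See Appendix A. □

### 3.3 Differentiability results

On an infinite table, a finitely supported probability array $q$ has no copula array. We therefore choose
$$\hat\gamma(q)\in\arg\min\{\Delta(\nu):\nu\in\mathcal E(q),\ \|\nu\|=1\}. \tag{3.3}$$
All results hold for any choice of minimiser. By (C2), one is obtained in two steps: minimise $\Delta$ over the probability arrays supported within $\mathcal S_q$, which is a finite linear program, and then fit $q$ to the resulting margins by IPF. If $q$ has an $\mathcal I$-projection on $\Gamma$, Lemma 3.1 shows that $\hat\gamma(q)$ equals it.

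**Lemma 3.2.** *If $\nu\in\mathcal E(q)$, $g\in\Gamma$ and $\|\nu-g\|\le\varepsilon$, then $\Delta(\hat\gamma(q))\le2d\varepsilon$ and $\|\hat\gamma(q)-g\|\le7d\,\omega(\varepsilon)$.*

*Proof.* See Appendix A. □

Let $\gamma$ be a copula array of $p$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. Let $\Pi$ be the orthogonal projection on the closed span of the slice indicators $\mathbf 1\{i_\ell=i\}$, and let $Q=I-\Pi$. For $\xi\in L^2(\gamma)$, the array $\gamma Q\xi$ has null margins.

**Proposition 3.2.** *(i) Let $q$ be a finitely supported probability array with $\mathcal S_q\subseteq\mathcal S_p$. Put $\xi=2(\sqrt{q/p}-1)$ and $\eta=\|\xi\|_\gamma^2/4$. Then $\Delta(\hat\gamma(q))\le36d\eta$ and*
$$\|\hat\gamma(q)-\gamma-\gamma Q\xi\|\le150\,d\,\omega(\eta). \tag{3.4}$$

*(ii) If $\xi\in L^2(\gamma)$ vanishes outside a set of $\gamma$-mass at most $m>0$, then*
$$\|\gamma Q\xi\|\le3d\,\frac{\omega(m)}{\sqrt m}\,\|\xi\|_\gamma. \tag{3.5}$$

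*Proof.* See Appendix A. □

The constants do not depend on $p$, and $q/p$ need not be close to $1$. This is what allows infinitely many empty cells.

## 4 The empirical discrete copula

### 4.1 Weak convergence

Let $\mathbf X_1,\dots,\mathbf X_n$ have probability array $p$, and let $p_n$ be their array of relative frequencies. More generally, let $\hat p_n$ be any random, finitely supported probability array with support in $\mathcal S_p$, taking countably many values. The *empirical copula array* is $\hat\gamma_n=\hat\gamma(\hat p_n)$. The default choice $\hat p_n=p_n$ uses no knowledge of $\mathcal S_p$.

The copula mass carried by poorly observed cells is measured by
$$\delta(x)=\sum_{\boldsymbol i\in\mathcal S_\gamma}\gamma_{\boldsymbol i}\min\Big(1,\frac1{xp_{\boldsymbol i}}\Big),\qquad x\ge1.$$

**Condition 4.1.** $\displaystyle\sum_{k\ge1}k^{-1/2}\,\omega(\delta(k))<\infty$.

For $j\ge0$, let $E_j=\{\boldsymbol i\in\mathcal S_\gamma:2^{-j-1}<p_{\boldsymbol i}\le2^{-j}\}$. These finite sets partition $\mathcal S_\gamma$.

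**Theorem 4.1.** *Assume that $\omega(0)=0$ and that some element of $\Gamma$ is supported within $\mathcal S_p$. Let $\gamma$ be the copula array of $p$.*

*(a) If $\hat p_n\to p$ entrywise in probability (almost surely), then $\|\hat\gamma_n-\gamma\|\to0$ in probability (almost surely).*

*(b) Assume Condition 4.1. Suppose that $s_n\to\infty$ and that the finite-dimensional distributions of $s_n(\hat p_n-p)$ converge to those of $Z$. Suppose also that, for some $M\ge1$, all $n$ and all cells outside a fixed finite set,*
$$\mathbb E\,\hat p_{n,\boldsymbol i}\le Mp_{\boldsymbol i},\qquad s_n^2\,\mathbb E(\hat p_{n,\boldsymbol i}-p_{\boldsymbol i})^2\le Mp_{\boldsymbol i}. \tag{4.1}$$
*Then*
$$s_n(\hat\gamma_n-\gamma)\xrightarrow{\mathcal L}\mathcal J(Z)=\sum_{j\ge0}\gamma Q(\mathbf 1_{E_j}Z/p)\quad\text{in }\ell^1,$$
*the series being almost surely absolutely convergent.*

*(c) Let the sample be i.i.d. and $\hat p_n=p_n$. For an absolute constant $C$ and every $n$,*
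$$\mathbb E\|\hat\gamma_n-\gamma\|\le\frac{Cd}{\sqrt n}\sum_{k=1}^n\frac{\omega(\delta(k))}{\sqrt k}. \tag{4.2}$$
*Under Condition 4.1, $\sqrt n(\hat\gamma_n-\gamma)\xrightarrow{\mathcal L}\mathbb G$ in $\ell^1$, where $\mathbb G$ is centred Gaussian and, for every bounded array $f$,*
$$\operatorname{Var}\Big(\sum_{\boldsymbol i}f_{\boldsymbol i}\mathbb G_{\boldsymbol i}\Big)=\sum_{\boldsymbol i\in\mathcal S_\gamma}\frac{\gamma_{\boldsymbol i}^2}{p_{\boldsymbol i}}(Qf)_{\boldsymbol i}^2<\infty. \tag{4.3}$$

*Proof.* See Appendix A. □

*Remark 4.1.* On a finite table, $\omega(\delta(k))=O(1/k)$, so Condition 4.1 holds, and (4.1) is void. In the setting of GKM, $\hat\gamma(\hat p_n)$ is their estimator. The range of $Q$ is then spanned by the columns of $\operatorname{diag}^{-1}(\gamma)A$, so $\gamma Q\xi=J\xi$ with $J$ as in (2.1). All three parts of their theorem are thus recovered. Theorem 4.1 also covers the case $\mathcal S_\gamma\subsetneq\mathcal S_p$, which is case (a) of their Remark 2.2. □

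### 4.2 Necessity of the summability condition

In this subsection the sample is i.i.d. and $\hat p_n=p_n$. We write $a\asymp b$ when $a/b$ is bounded away from $0$ and $\infty$. If $\omega$ is replaced by a linear function, Condition 4.1 becomes $\sum\gamma/\sqrt p<\infty$. The next result gives a class of distributions for which this is the exact condition.

**Theorem 4.2.** *Let the dimension and the reference margins be arbitrary, and suppose that $p_{\boldsymbol i}\asymp\prod_\ell p^{(\ell)}_{i_\ell}>0$ on $\mathcal R$. Then $p$ has a unique copula array $\gamma$, and the following assertions are equivalent:*

*(i) $\sum_iu_i^{(\ell)}\big/\sqrt{p_i^{(\ell)}}<\infty$ for every $\ell$;*

*(ii) $\sqrt n(\hat\gamma_n-\gamma)\xrightarrow{\mathcal L}\mathbb G$ in $\ell^1$, with $\mathbb G$ as in (4.3);*

*(iii) $\|\hat\gamma_n-\gamma\|=O_P(n^{-1/2})$.*

*Proof.* See Appendix A. □

This is a copula counterpart of the Borisov–Durst theorem (see Dudley, 2014), by which $\sqrt n(p_n-p)$ converges in $\ell^1$ if and only if $\sum\sqrt p<\infty$.

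We now drop all restrictions on the dependence and allow any estimator. Let every reference margin be the same law $u$ on $\mathbb N$. For $0<\theta<1$, let $\mathcal P_\theta$ be the set of arrays $p$ having a unique copula array $\gamma_p$, with
$$\gamma_p\{\boldsymbol i:p_{\boldsymbol i}\le y\}=O(y^\theta)\quad\text{as }y\to0.$$

**Theorem 4.3.** *Let $(T_n)$ be any sequence of $\ell^1$-valued estimators. Define*

* *$\zeta=\theta$ if $d\ge2$ and $u_i^{1/i}\to0$, or if $d=2$ and $u$ is geometric;*
* *$\zeta=\theta(1-1/\alpha)$ if $d=2$ and $u_i\asymp i^{-\alpha}$ with $\alpha>2$.*

*(a) In these cases, if $\zeta>1/2$, Condition 4.1 holds for every $p\in\mathcal P_\theta$.*

*(b) In these cases, if $\zeta\le1/2$, then $\mathbb E\|\hat\gamma_n-\gamma_p\|\le n^{-\zeta+o(1)}$ for every $p\in\mathcal P_\theta$, whereas $n^\zeta(T_n-\gamma_p)$ fails to be tight in $\ell^1$ for some $p\in\mathcal P_\theta$.*

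*(c) If instead $d\ge3$, $\sum_i u_i^{1-\theta}<\infty$ and $\liminf u_i^{1/i}>2^{-1/3}$, then $\sqrt n(T_n-\gamma_p)$ fails to be tight in $\ell^1$ for some $p\in\mathcal P_\theta$ with $\gamma_p\le2p$.*

*Proof.* See Appendix A. □

By (a) and (b), $\hat\gamma_n$ is $\sqrt n$-asymptotically normal throughout $\mathcal P_\theta$ whenever any estimator is. Otherwise it attains the best possible exponent, without knowledge of $\theta$. Part (c) shows that the exponential weights in $\omega$ cannot be dispensed with when $d\ge3$.

## 5 Applications

### 5.1 Multivariate count data

Condition 4.1 can often be checked without computing $\gamma$. Let all reference margins equal $u$ and put $|\boldsymbol i|=\max_\ell i_\ell$. Since $\gamma_{\boldsymbol i}\le u_{|\boldsymbol i|}$, we have $\delta(k)=O(1/k)$ as soon as $\sum_{\mathcal S_p}u_{|\boldsymbol i|}/p_{\boldsymbol i}<\infty$.

**Example 5.1.** Take $u_i\propto e^{-ci^2}$ with $c>0$. Every positive $p$ with $\log(1/p_{\boldsymbol i})=o(|\boldsymbol i|^2)$ then has $\omega(\delta(k))=k^{-1+o(1)}$, so Theorem 4.1 applies in any dimension. This covers every mixed Poisson vector with positive random intensities. Indeed, restricting the intensities to a compact subset of $(0,\infty)^d$ of positive probability gives $\log(1/p_{\boldsymbol i})=O(|\boldsymbol i|\log|\boldsymbol i|)$. Negative multinomial and Poisson-lognormal laws are of this type. The same bound holds for common-shock Poisson vectors with positive individual rates, on restricting to the event that the shocks vanish. □

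### 5.2 Yule's coefficient and the bootstrap

For $d=2$, give level $i$ of variable $\ell$ the score $\sum_{j<i}u_j^{(\ell)}+u_i^{(\ell)}/2$, standardised under $u^{(\ell)}$. Let $f$ be the product of the two scores. For uniform margins, $\Upsilon=\sum f\gamma$ is Yule's coefficient (Geenens, 2020), and the same formula extends it to counts. As $f$ is bounded, Theorem 4.1(c) shows that under Condition 4.1, $\sqrt n(\sum f\hat\gamma_n-\Upsilon)$ is asymptotically normal with variance (4.3). The empirical copula distribution function likewise converges weakly in the supremum norm. Resampling avoids the computation of $Q$.

**Corollary 5.1.** *In the setting of Theorem 4.1(c), assume Condition 4.1. Let $\hat\gamma_n^{[1]},\dots,\hat\gamma_n^{[N]}$ be computed from $N$ conditionally independent bootstrap samples of size $n$. Then*
$$\sqrt n\big(\hat\gamma_n-\gamma,\ \hat\gamma_n^{[1]}-\hat\gamma_n,\dots,\hat\gamma_n^{[N]}-\hat\gamma_n\big)$$
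*converges in law in $(\ell^1)^{N+1}$ to $N+1$ independent copies of $\mathbb G$.*

*Proof.* See Appendix A. □

## 6 Conclusion

Large-sample inference for discrete copulas requires neither a finite nor a known support. It is governed by the copula mass on rarely observed cells and by the tails of the reference margins, which the user chooses. Two questions remain. Outside the class of Theorem 4.2, Condition 4.1 is shown to be sharp only at the level of worst-case exponents, and not for each distribution. For $d\ge3$, the exact threshold under geometric reference margins is not determined here.

## References

Ben-Tal, A., Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139, 165–170.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3, 146–158.

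Csiszár, I., Matúš, F. (2003). Information projections revisited. *IEEE Trans. Inform. Theory* 49, 1474–1490.

Duan, D., Lyu, H., Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schrödinger bridges. arXiv:2604.23461.

Dudley, R.M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge University Press.

Geenens, G. (2020). Copula modeling for discrete random vectors. *Depend. Model.* 8, 417–440. See also arXiv:1901.08741, Section 8.

Geenens, G., Kojadinovic, I., Martini, T. (2025). The empirical discrete copula process. arXiv:2506.12316.

Genest, C., Nešlehová, J.G., Rémillard, B. (2014). On the empirical multilinear copula process for count data. *Bernoulli* 20, 1344–1371.

Ghosal, P., Nutz, M., Bernton, E. (2022). Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.* 283. arXiv:2106.03670.

Hundrieser, S., Klatt, M., Munk, A. (2024). Limit distributions and sensitivity analysis for empirical entropic optimal transport on countable spaces. *Ann. Appl. Probab.* 34. arXiv:2105.00049.

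Kojadinovic, I., Martini, T. (2024). Copula-like inference for discrete bivariate distributions with rectangular supports. *Electron. J. Stat.* 18. arXiv:2307.04225.

Landa, B. (2022). Scaling positive random matrices: concentration and asymptotic convergence. *Electron. Commun. Probab.* 27. arXiv:2012.06393.

Malavolta, G., Nieuwboer, H., Ramachandran, A., Walter, M. (2026). Robustness of hidden-variable theories and matrix scaling. arXiv:2609.14519.

Stewart, G.W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 189–193.

Straszak, D., Vishnoi, N.K. (2019). Maximum entropy distributions: bit complexity and stability. *Proc. COLT*. arXiv:1711.02036.

## A Proofs

### Proof of Lemma 3.1

*Case $d=2$.* Take the rows and columns as the vertices of a graph. Send a flow $|\phi_{ij}|$ from row $i$ to column $j$ if $\phi_{ij}>0$, and in the opposite direction if $\phi_{ij}<0$. The net outflows are $\phi_i^{(1)}$ and $-\phi_j^{(2)}$. They sum to zero, so their sum over any set of vertices is at most $\|\phi\|_{\rm m}/2$.

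There is no directed cycle. Otherwise, some $b_{ij}=x_i-y_j$ would have the sign of $\phi$ on its cells, and the labels $x_i,y_j$ would strictly decrease around the cycle.

Fix a row $i$, and let $V$ consist of that row and all vertices from which it can be reached. No arc enters $V$, and every arc leaving row $i$ leaves $V$. By absolute summability, the flow leaving $V$ is the sum of the net outflows over $V$. Thus $\sum_j\phi_{ij}^+\le\|\phi\|_{\rm m}/2$. The same holds for $-\phi$. Summing over $i\le K$ gives (3.2).

*Case $d\ge3$.* Let $\chi=\phi\mathbf 1_{B_K}$, which we may assume non-zero. Let $F$ be its support, and take $b$ additive with $b\chi>0$ on $F$. Consider the polyhedron of arrays $x$ supported within $F$ that satisfy $x\chi\ge0$ and have the margins of $\chi$. On it, $\sum|b||x|=\sum bx=\sum b\chi$, so it is bounded. As $\|x\|$ is linear on it, some vertex $x$ has $\|x\|\ge\|\chi\|$.

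The $k$ non-zero entries of a vertex correspond to linearly independent columns of the matrix of marginal constraints. Hence $k\le dK-d+1\le dK-2$. These entries equal $N^{-1}y$, where $N$ is an invertible $k\times k$ submatrix and $y$ lists $k$ of the marginal sums of $\chi$. The matrix $N$ has entries in $\{0,1\}$, with at most $d$ ones per column. By Cramer's rule and Hadamard's inequality, the entries of $N^{-1}$ are at most $d^{(k-1)/2}$ in absolute value. Since $k\le d^{k/2}$,
$$\|\chi\|\le kd^{(k-1)/2}\|\chi\|_{\rm m}\le d^{dK-2}\big(\|\phi\|_{\rm m}+d\|\phi\mathbf 1_{B_K^c}\|\big).$$
Adding $\|\phi\mathbf 1_{B_K^c}\|$ gives (3.2).

The last assertion follows from $\lambda_K\le\kappa_K$ by taking the infimum over $K$. □

### Proof of Proposition 3.1

(i) Let $\gamma$ be the projection. The array $\gamma\mathbf 1_{B_K}$ minimises $\sum\nu\log(\nu/p)$ among the non-negative arrays on $B_K$ with the same margins, since otherwise $\gamma$ could be improved on $B_K$. After normalisation, (C2) gives $\gamma\mathbf 1_{B_K}\in\mathcal E(p\mathbf 1_{B_K})\subseteq\mathcal E(p)$ for all large $K$. Let $K\to\infty$.

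(ii) Necessity is clear. Let $\nu\in\Gamma$ be supported within $\mathcal S_p$. By (C2), some $\gamma_K\in\mathcal E(p)$ has the margins of $\nu\mathbf 1_{B_K}$. Then $\gamma_K(B_L^c)\le\tau_L$ for all $K$ and $L$, so a subsequence converges in $\ell^1$. Its limit lies in $\Gamma\cap\mathcal E(p)$.

(iii) The difference $\phi$ of two copula arrays is aligned, has null margins and satisfies $\|\phi\mathbf 1_{B_K^c}\|\le2\tau_K$. By Lemma 3.1, $\|\phi\|\le4\omega(0)=0$. □

### Proof of Lemma 3.2

If $\nu\ne0$, then $\nu/\|\nu\|$ is admissible in (3.3) and lies within $2\varepsilon$ of $g$. Hence $\Delta(\hat\gamma(q))\le2d\varepsilon$. If $\nu=0$, then $\varepsilon\ge1$ and this bound is trivial.

As $\Delta(\nu)\le d\varepsilon$, the aligned array $\phi=\hat\gamma(q)-\nu$ satisfies $\|\phi\|_{\rm m}\le3d\varepsilon$ and $\|\phi\mathbf 1_{B_K^c}\|\le2\tau_K+3d\varepsilon$. Lemma 3.1 gives $\|\phi\|\le6d\,\omega(\varepsilon)$. Finally, $\|\nu-g\|\le\varepsilon\le\omega(\varepsilon)$. □

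### Proof of Proposition 3.2

We use repeatedly that $\|\gamma h\mathbf 1_E\|\le\sqrt{\gamma(E)}\,\|h\|_\gamma$.

(i) Let $t=q/p$ on $\mathcal S_p$ and $t=0$ elsewhere. Put $\bar t=\max(t,1/4)$ and $\psi(x)=x-1-\log x\ge0$. We claim that
$$|\log\bar t-\xi|\le4(\sqrt t-1)^2,\qquad\psi(\bar t)\le5(\sqrt t-1)^2. \tag{A.1}$$
If $y=\sqrt t\ge1/2$, then $\psi(y)\le(y-1)^2/y\le2(y-1)^2$, while $\log t-\xi=-2\psi(y)$ and $\psi(t)=(y-1)^2+2\psi(y)$. If $y<1/2$, both left-hand sides in (A.1) are at most $1$ and $(y-1)^2>1/4$. This proves the claim. Since $\eta=\sum\gamma(\sqrt t-1)^2$, we also have $\gamma\{t<1/4\}\le4\eta$.

*Step 1: an auxiliary projection.* The array $\bar t$ is bounded above and below. Let $g=\gamma\bar t/\|\gamma\bar t\|$. Using $\log x\le x-1$,
$$\mathcal I(\gamma\|g)=\log\|\gamma\bar t\|-\sum\gamma\log\bar t\le\sum\gamma\psi(\bar t)\le5\eta.$$
By (C1), $g$ has an $\mathcal I$-projection $g^*=\gamma w$ on $\Gamma$, and
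$$\sum\gamma\psi(w)=\mathcal I(\gamma\|g^*)\le5\eta. \tag{A.2}$$
In particular, $w>0$ on $\mathcal S_\gamma$. By Proposition 3.1(i), $g^*\in\mathcal E(\gamma\bar t)$. Hence $\log(w/\bar t)$ is an entrywise limit of additive arrays on $\mathcal S_\gamma$, and so is $\Pi\xi$.

*Step 2: linearisation.* Since $w-1=\log w+\psi(w)$,
$$R:=\gamma w-\gamma-\gamma Q\xi=\underbrace{\gamma\{\log(w/\bar t)+\Pi\xi\}}_{\phi}+\underbrace{\gamma\{\log\bar t-\xi+\psi(w)\}}_{\rho}. \tag{A.3}$$
By (A.1) and (A.2), $\|\rho\|\le9\eta$. Thus $\phi=R-\rho$ is summable, and it is aligned by Step 1. As $R$ has null margins, $\|\phi\|_{\rm m}\le9d\eta$. Moreover,
$$\|\phi\mathbf 1_{B_K^c}\|\le2\tau_K+2\sqrt{\tau_K\eta}+9\eta\le3\tau_K+10\eta.$$
Lemma 3.1 with $c=9d$ gives $\|R\|\le18d\,\omega(\eta)+9\eta\le23d\,\omega(\eta)$.

*Step 3: return to $q$.* Let $\nu=g^*t/\bar t$. By (3.1), $\nu\in\mathcal E(\gamma t)$ and $\gamma t\in\mathcal E(pt)=\mathcal E(q)$, so $\nu\in\mathcal E(q)$. From $w\le2+2\psi(w)$,
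$$\|\nu-g^*\|\le\sum_{t<1/4}\gamma w\le8\eta+10\eta=18\eta.$$
Lemma 3.2 gives $\Delta(\hat\gamma(q))\le36d\eta$ and $\|\hat\gamma(q)-g^*\|\le126d\,\omega(\eta)$. With Step 2, this proves (3.4).

(ii) By homogeneity, assume $\|\xi\|_\gamma^2=m$, so that $\|\gamma\xi\|\le m$. The aligned array $\phi=\gamma\Pi\xi$ has the margins of $\gamma\xi$. Hence $\|\phi\|_{\rm m}\le dm$, while $\|\phi\mathbf 1_{B_K^c}\|\le\sqrt{\tau_Km}\le m+\tau_K$. Lemma 3.1 gives $\|\gamma Q\xi\|\le m+2d\,\omega(m)\le3d\,\omega(m)$. □

### Proof of Theorem 4.1

Let $t_n$, $\xi_n$ and $\eta_n$ be as in the preceding proof, with $q=\hat p_n$.

(a) For fixed $L$, the array $\nu_n=\gamma t_n\mathbf 1_{B_L}$ belongs to $\mathcal E(\hat p_n)$, and $\|\nu_n-\gamma\|\to\gamma(B_L^c)\le\tau_L$ in the relevant mode. Apply Lemma 3.2 and let $L\to\infty$, using that $\omega(s)\to0$ as $s\to0$.

(b) Put $c_j=2^{j/2}\omega(\delta(2^j))$. As $\omega\circ\delta$ is non-increasing,
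$$c_j\le2\sum_{2^{j-1}<k\le2^j}k^{-1/2}\omega(\delta(k)). \tag{A.4}$$
Condition 4.1 thus gives $\sum c_j<\infty$, and by monotonicity $\sqrt x\,\omega(\delta(x))\to0$.

Since $\xi_n^2\le4\min\{t_n+1,(t_n-1)^2\}$, (4.1) implies that, outside the exceptional set,
$$\mathbb E\,\xi_{n,\boldsymbol i}^2\le8M\min\{1,1/(s_n^2p_{\boldsymbol i})\}. \tag{A.5}$$
On the exceptional set $\xi_n^2=O_P(s_n^{-2})$, and $\delta(x)\ge1/x$. Hence $\eta_n=O_P(\delta(s_n^2))$, and (3.4) gives
$$s_n(\hat\gamma_n-\gamma)=\sum_{j\ge0}Y_{n,j}+o_P(1),\qquad Y_{n,j}=\gamma Q(s_n\xi_n\mathbf 1_{E_j}). \tag{A.6}$$
The splitting into blocks is valid because $\xi\mapsto\gamma Q\xi$ is continuous from $L^2(\gamma)$ to $\ell^1$.

We have $\gamma(E_j)\le\delta(2^j)$. If $E_j$ avoids the exceptional set, (A.5) gives $\mathbb E\|s_n\xi_n\mathbf 1_{E_j}\|_\gamma^2\le16M2^j\delta(2^j)$. By (3.5) with $m=\delta(2^j)$,
$$\mathbb E\|Y_{n,j}\|\le12d\sqrt M\,c_j\quad\text{for all }n. \tag{A.7}$$
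By the finite-dimensional delta method, any finite collection of the $Y_{n,j}$ converges jointly in law to the corresponding terms of $\mathcal J(Z)$. By Fatou's lemma those terms also satisfy (A.7), so the series converges absolutely almost surely. The tails of the series in (A.6) tend to zero in mean, uniformly in $n$. Convergence of the partial sums therefore implies that of the full sums (Billingsley, 1999, Theorem 3.2).

(c) Here (4.1) holds at every cell with $M=1$ and $s_n=\sqrt n$. By (A.5), $\mathbb E\eta_n\le2\delta(n)$. By concavity, the remainder in (3.4) has mean at most $300d\,\omega(\delta(n))$.

The union of the $E_j$ with $2^j>n$ has $\gamma$-mass at most $\delta(n)$. By (3.5), its contribution to $\mathbb E\|\gamma Q\xi_n\|$ is at most $9d\,\omega(\delta(n))$. By (A.7), the other blocks contribute at most $12d\,n^{-1/2}\sum_{2^j\le n}c_j$. Now (4.2) follows from (A.4) and from
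$$\omega(\delta(n))\le n^{-1/2}\sum_{k\le n}k^{-1/2}\omega(\delta(k)).$$

Under Condition 4.1, part (b) applies with the multinomial limit $Z$. For independent standard normal $W_{\boldsymbol i}$, this limit can be written as
$$Z/p=W/\sqrt p-\sum_{\boldsymbol i}\sqrt{p_{\boldsymbol i}}\,W_{\boldsymbol i}\quad\text{on }\mathcal S_p. \tag{A.8}$$
As $\sum_j\gamma Q\mathbf 1_{E_j}=\gamma Q\mathbf 1=0$, we get $\mathbb G=\sum_j\gamma Q(\mathbf 1_{E_j}W/\sqrt p)$. Since $Q$ is self-adjoint,
$$\sum f\mathbb G=\sum_j\sum_{E_j}\gamma\,(Qf)\,W/\sqrt p.$$
This is an almost surely convergent series of independent centred normal variables. It is therefore normal, with the finite variance (4.3). □

### Proof of Theorem 4.2

Let $\mathbf u_{\boldsymbol i}=\prod_\ell u_{i_\ell}^{(\ell)}$. Below, $C$ denotes constants that depend only on $d$ and on the bounds for $h=p/\prod_\ell p^{(\ell)}$. Note that an entrywise limit of additive arrays on the whole of $\mathcal R$ is additive.

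*Step 1: a copula array $\gamma\asymp\mathbf u$.* By (C1) with $\nu=\mathbf u$, the normalised array $h\mathbf u$ has a positive $\mathcal I$-projection $\gamma$ on $\Gamma$. By Proposition 3.1(i), $\gamma=h\mathbf u\prod_\ell\beta_\ell$ with positive $\beta_\ell$. Thus $\log(\gamma/p)$ is additive and $\gamma$ is a copula array of $p$.

Put $m_\ell=\sum_iu_i^{(\ell)}\beta_\ell(i)$. The total mass gives $\prod m_\ell\asymp1$, and the margins give $\beta_\ell(i)\prod_{k\ne\ell}m_k\asymp1$. Hence $\beta_\ell\asymp m_\ell$, and $c\mathbf u\le\gamma\le\mathbf u/c$ for some $c\in(0,1]$.

*Step 2: a linear bound.* We claim that, for $b$ in the range of $\Pi$,
$$\|\gamma b\|\le C\|\gamma b\|_{\rm m}. \tag{A.9}$$
Let $f=\operatorname{sign}b$. The norms of $L^2(\gamma)$ and $L^2(\mathbf u)$ are equivalent, and centred functions of different coordinates are orthogonal in the latter. Hence $\Pi f=\sum_\ell f_\ell(i_\ell)$ with $\|f_\ell\|_{L^2(u^{(\ell)})}\le C$. Orthogonality of $f-\Pi f$ to the slices reads
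$$f_\ell(i)=\mathbb E_\gamma\Big[f-\sum_{k\ne\ell}f_k\ \Big|\ i_\ell=i\Big].$$
Since $\gamma\le\mathbf u/c$, it follows that $|f_\ell|\le C$. Therefore $\|\gamma b\|=\sum\gamma b\,\Pi f\le C\|\gamma b\|_{\rm m}$.

Taking $b=\Pi\xi$ yields $\|\gamma Q\xi\|\le C\|\gamma\xi\|$. So (3.5) holds with $Cm$ in place of $\omega(m)$.

*Step 3: a non-linear bound.* Let $t\ge0$ be finitely supported, $\xi=2(\sqrt t-1)$ and $\eta=\|\xi\|_\gamma^2/4$. Let $\nu=\gamma te^b$ be a probability array with $b$ additive, and put $\varepsilon=\eta+\Delta(\nu)$. We claim that
$$\|\nu-\gamma-\gamma Q\xi\|\le C\varepsilon. \tag{A.10}$$
The left-hand side is at most $2+2\sqrt\eta$, so we may assume $\varepsilon$ smaller than any fixed constant. For every set $E$,
$$\gamma(E)/2-\eta\le(\gamma t)(E)\le2\gamma(E)+2\eta.$$

Dividing each factor by one of its quantiles, write $e^b=\mu\prod_\ell\beta_\ell(i_\ell)$, with new factors such that
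$$u^{(\ell)}\{\beta_\ell>1\}\le\frac1{4d}\le u^{(\ell)}\{\beta_\ell\ge1\}.$$
The cells where all $\beta_\ell\le1$ have $\nu$-mass at least $3/4-\varepsilon\ge1/2$ and at most $4\mu$. Hence $\mu\ge1/8$.

Let $H=4(4d)^{d-1}/c$ and $U_\ell=\{\mu\beta_\ell>H\}$. Bounding the $\nu$-mass of the cells with $i_\ell\in U_\ell$ and $\beta_k\ge1$ for all $k\ne\ell$ from both sides gives
$$2u^{(\ell)}(U_\ell)-H\eta\le u^{(\ell)}(U_\ell)+\Delta(\nu).$$
Thus $u^{(\ell)}(U_\ell)\le H\varepsilon$. When $H\varepsilon<1/(4d)$, this forces $\mu\le H$. Also, $\beta_\ell\le8H$ outside $U_\ell$.

Let $V_\ell=\{\beta_\ell<[4H(8H)^{d-1}]^{-1}\}$. The cells having some $i_k\in U_k$ carry $\nu$-mass at most $C\varepsilon$. On the other cells with $i_\ell\in V_\ell$, we have $e^b\le1/4$. Hence
$$u^{(\ell)}(V_\ell)-\varepsilon\le C\varepsilon+\tfrac14\{2u^{(\ell)}(V_\ell)+2\eta\},$$
so that $u^{(\ell)}(V_\ell)\le C\varepsilon$.

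Reset $\beta_\ell$ to $1$ on $U_\ell\cup V_\ell$. This turns $b$ into an additive $b'$ whose components are bounded by $C$. Put $w=\bar te^{b'}$, with $\bar t=\max(t,1/4)$. The modified cells have mass at most $C\varepsilon$ under $\gamma$, $\gamma t$ and $\nu$, and $\|\gamma(\bar t-t)\|\le\eta$. Therefore $\|\gamma w-\nu\|\le C\varepsilon$ and $\Delta(\gamma w)\le C\varepsilon$.

Since $\bar t=we^{-b'}\ge w(1-b')$, we have $\psi(w)\le\psi(\bar t)+(w-1)b'$. Thus
$$\sum\gamma\psi(w)\le5\eta+C\Delta(\gamma w)\le C\varepsilon.$$
In the identity (A.3) we now have $\|\rho\|\le C\varepsilon$, $\|R\|_{\rm m}=\Delta(\gamma w)\le C\varepsilon$ and $\phi=\gamma(b'+\Pi\xi)$. By (A.9), $\|R\|\le C\varepsilon$, which proves (A.10). As $t$ is finitely supported, (A.10) extends by continuity to all probability arrays in $\mathcal E(\gamma t)$.

*Uniqueness.* If $\gamma'$ is another copula array, apply (A.10) with $t=\mathbf 1_{B_K}$ and $\nu=\gamma'\mathbf 1_{B_K}/\gamma'(B_K)$. Letting $K\to\infty$ gives $\gamma'=\gamma$.

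*(i) ⇒ (ii).* Take $t=q/p$, so that $\mathcal E(\gamma t)=\mathcal E(q)$. By (A.10) and $\Delta(\hat\gamma(q))\le36d\eta$, (3.4) holds with $C\eta$ in place of $\omega(\eta)$. The proof of Theorem 4.1(b)–(c) rests on (3.4) and (3.5), so it applies with a linear modulus. The condition it requires is (i), because
$$\sum_kk^{-1/2}\delta(k)\asymp\sum\frac{\gamma}{\sqrt p}\asymp\prod_\ell\sum_i\frac{u_i^{(\ell)}}{\sqrt{p_i^{(\ell)}}}.$$

*(ii) ⇒ (iii)* is immediate.

*(iii) ⇒ (i).* Along a subsequence, the finite-dimensional distributions of $\sqrt n(\hat\gamma_n-\gamma,p_n-p)$ converge to those of some $(G,Z)$, and (iii) gives $\|G\|<\infty$ almost surely. For an array $a$, put $D_i(a)=a_{(i,1,1,\dots,1)}-a_{(i,2,1,\dots,1)}$. Rescaling preserves an odds ratio whenever its four entries remain positive, which here has probability tending to one. The delta method thus gives
$$D_i(Z/p)-D_1(Z/p)=D_i(G/\gamma)-D_1(G/\gamma).$$
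As $\gamma\asymp\mathbf u$, it follows that $\sum_iu_i^{(1)}|D_i(Z/p)|<\infty$ almost surely. By (A.8), the $D_i(Z/p)$ are independent centred normal variables with variances at least $1/p_i^{(1)}$. The three-series theorem yields (i) for $\ell=1$. The other coordinates are treated in the same way. □

### Proof of Theorem 4.3

For $p\in\mathcal P_\theta$,
$$\delta(k)=\int_0^1\gamma_p\{p\le1/(ky)\}\,dy=O(k^{-\theta}).$$
By the table in Section 3.2, $\omega(\delta(k))\le k^{-\zeta+o(1)}$. This proves (a) and, with (4.2), the upper bound in (b). The negative statements follow from Le Cam's two-point argument, applied on infinitely many blocks.

*A general construction.* Let $I_1,I_2,\dots$ be disjoint finite subsets of $\mathbb N$ and $F_k=I_k^d$. Let $g\in\Gamma$ have diagonal entries $g_{(i,\dots,i)}\ge u_i/2$ and all its off-diagonal mass in $\bigcup F_k$. Suppose that each $F_k$ contains an off-diagonal cell $e_k\in\mathcal S_g$ with the following property:

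(∗) every element of $\Gamma$ supported within $\mathcal S_g\setminus\{e_k\}$ is diagonal on $F_k$.

For a positive probability vector $v$, set $\bar p_{\boldsymbol i}=g_{\boldsymbol i}v_{i_1}/u_{i_1}$ and $\pi_k=\bar p_{e_k}$. Let $h_k$ be the off-diagonal mass of $g$ in $F_k$. For $x\in\{0,1\}^{\mathbb N}$, obtain $p^x$ from $\bar p$ by moving, whenever $x_k=0$, the mass of $e_k$ to the diagonal cell with the same first coordinate.

The support of $p^x$ contains the diagonal, so $p^x$ has a copula array $\gamma^x$. It is diagonal outside the blocks and, by (∗), on each $F_k$ with $x_k=0$. If $x_k=1$, then $(\gamma^x-g)\mathbf 1_{F_k}$ is a finitely supported difference of rescalings of $p^x$ with null margins, so it vanishes by (3.2).

Hence $\gamma^x$ is unique, $\gamma^x\le2g$, and $p^x\ge\bar p$ on the support of $\gamma^x$. All $p^x$ therefore belong to $\mathcal P_\theta$ provided that
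$$g\{\bar p\le y\}=O(y^\theta). \tag{A.11}$$

Let $n_k=\lfloor1/(2\pi_k)\rfloor$, which tends to infinity. Changing $x_k$ moves $\gamma^x\mathbf 1_{F_k}$ by $2h_k$ in $\ell^1$. It moves the law of $n_k$ observations by at most $n_k\pi_k\le1/2$ in total variation. So the probability
$$P_k(x)=\mathbb P_{p^x}\big\{\|(T_{n_k}-\gamma^x)\mathbf 1_{F_k}\|\ge h_k\big\}$$
averages at least $1/4$ over the two values of $x_k$.

Taking the $x_k$ to be independent fair bits, the reverse Fatou lemma provides an $x$ with $\limsup_kP_k(x)\ge1/4$. Compact subsets of $\ell^1$ have uniformly small tails. Hence, for any $z>0$, the sequence $n^z(T_n-\gamma^x)$ is not tight if
$$\liminf_kh_k\pi_k^{-z}>0. \tag{A.12}$$

*Part (b).* Let $\sigma$ permute each $I_k$ cyclically, let $i_k^*$ minimise $u$ on $I_k$, and put $m_k=u_{i_k^*}/2$. Give mass $m_k$ to each cell $(i,\sigma(i),\dots,\sigma(i))$ with $i\in I_k$, and complete the diagonal so that $g\in\Gamma$. Let $e_k$ be the cell with $i=i_k^*$. Equality of the first two margins forces all off-diagonal entries of a block to be equal, so (∗) holds. Here $h_k=|I_k|m_k$.

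In the polynomial case take $I_k=\{2^k-1,\dots,2^{k+1}-2\}$, so that $m_k\asymp2^{-\alpha k}$ and $h_k\asymp2^{-(\alpha-1)k}$. Let $v$ be proportional to $m_k^{1/\theta}$ at $i_k^*$ and to $h_k^{1/\theta}$ on the rest of $I_k$. These weights are summable because $\alpha-1>\theta$. Row $i_k^*$ has $g$-mass $2m_k$, and its positive cells have $\bar p\asymp m_k^{1/\theta}$. The other rows of $I_k$ have total $g$-mass $\asymp h_k$, and their positive cells have $\bar p\asymp h_k^{1/\theta}$. Summing two geometric series gives (A.11). Also $\pi_k\asymp m_k^{1/\theta}$, so $h_k\asymp\pi_k^\zeta$ and (A.12) holds with $z=\zeta$.

In the light-tailed cases take the $I_k$ to be pairs with $m_{k+1}\le m_k/2$. Let $v$ be proportional to $m_k^{1/\theta}$ at $i_k^*$ and to $u_i$ elsewhere. The slices $i_1=i_k^*$ contribute $O(y^\theta)$ to (A.11) as before. Each other slice has at most two positive cells, on which $\bar p$ is a fixed multiple of $g$. These slices contribute at most $Cy^\theta\sum_iu_i^{1-\theta}=O(y^\theta)$. Finally, $h_k=2m_k\asymp\pi_k^\theta$, so (A.12) holds with $z=\theta$.

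*Part (c).* Take $d=3$; for larger $d$, repeat the third coordinate. Let the $I_k$ be consecutive intervals of lengths $3L+1$, where $L=L_k=k!$. Label the elements of $I_k$ as $o$ and $a_j,b_j,c_j$ for $j\in[L]$, and set $a_{L+1}=o$. Put $m_k=\min_{I_k}u/2$.

Give mass $2^{-L}m_k$ to $e_k=(o,o,a_1)$. For $j\in[L]$, give mass $2^{j-1-L}m_k$ to each of the four cells
$$(a_j,b_j,a_{j+1}),\qquad(b_j,c_j,a_{j+1}),\qquad(c_j,a_j,b_j),\qquad(o,o,c_j).$$
The three margins of these masses coincide. They equal $2^{j-1-L}m_k$ at $a_j,b_j,c_j$ and $m_k$ at $o$. The diagonal can thus be completed to give $g\in\Gamma$, with diagonal entries at least $u_i/2$.

The off-diagonal part of any element of $\Gamma$ has three equal margins. If that element is supported within $\mathcal S_g$, comparing the margins at $b_j$ and $c_j$ shows that the four cells of level $j$ have a common mass $y_j$. Comparing them at $a_j$ shows that $y_1$ is the mass of $e_k$ and that $y_j=2y_{j-1}$ for $j\ge2$. This proves (∗).

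Take $v=u$, so that $\bar p=g$ and $\gamma^x\le2p^x$. Summing geometric series within blocks gives $\sum g^{1-\theta}\le C\sum_iu_i^{1-\theta}<\infty$, which implies (A.11). Finally, $h_k^2/\pi_k\ge2^{L_k}m_k$. This tends to infinity because $\max I_k=(3+o(1))L_k$ and $\liminf u_i^{1/i}>2^{-1/3}$. So (A.12) holds with $z=1/2$. □

### Proof of Corollary 5.1

Each bootstrap frequency array $p_n^{[b]}$ is supported within $\mathcal S_p$. Unconditionally, it has mean $p$ and satisfies $n\,\mathbb E(p_n^{[b]}-p)^2\le2p$ entrywise, so (4.1) holds with $M=2$.

By the conditional multinomial central limit theorem, the finite-dimensional distributions of $\sqrt n(p_n-p,\,p_n^{[1]}-p_n,\dots,p_n^{[N]}-p_n)$ converge to those of independent copies $Z,Z^{[1]},\dots,Z^{[N]}$. The expansion (A.6) and the bound (A.7) apply to all $N+1$ arrays. Hence $\sqrt n(\hat\gamma_n-\gamma)$ and the $\sqrt n(\hat\gamma_n^{[b]}-\gamma)$ converge jointly to $\mathcal J(Z)$ and the $\mathcal J(Z+Z^{[b]})$. The claim follows by subtraction, as $\mathcal J$ is linear. □
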